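# Nearly Tight Streaming Space Bounds for Center-Based Clustering with Outliers on Significant Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming algorithm for $k$-center/median/means clustering that discards exactly $z$ outliers needs $\Omega(z)$ space in the worst case. Ding, Huang and Yu showed that uniform sampling can avoid this cost on "significant" instances, whose optimal clusters are large compared with $z$. We determine how much space significance saves. Suppose every optimal cluster is known to have at least $m$ points, and the task is to output the centers. Up to polylogarithmic factors, the space complexity of constant-factor approximation is $k+\max\{z-m,0\}$ with one pass, and $k+z/m$ with two or any larger constant number of passes. The lower bounds hold on the line and for every finite ratio.

For $k$-median/means, the one-pass bound is attained with ratio $1+\epsilon$ for every fixed $\epsilon>0$ if the final computation may take exponential time. More generally, it is attained with $1+\epsilon$ times the ratio of any constant-factor offline algorithm. Thus the condition $m\ge z$ already allows a one-pass $(1+\epsilon)$-approximation that stores $\tilde O(k)$ points, with no extra center, extra outlier or additive error. This holds although approximating the optimal cost in one pass still needs $\Omega(z)$ bits. On a discrete Euclidean grid, the $(1+\epsilon)$-approximation extends to streams with deletions, at the price of a factor polynomial in the dimension.

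## 1 Introduction

Center-based clustering represents $n$ points by $k$ centers so as to minimize the maximum distance ($k$-center), the sum of distances ($k$-median), or the sum of squared distances ($k$-means). A few remote points can dominate each of these objectives. Charikar *et al.* [5] therefore studied the version in which $z$ points may be discarded as outliers. Polynomial-time constant-factor approximations are known for all three problems [4, 5, 22].

These algorithms need the whole input in memory. On a large dataset we would like to read the points once and keep only a small summary. Outliers make this difficult, because a point that looks isolated when it arrives may later turn out to belong to a cluster. Moreover, $z$ is often a fixed percentage of $n$, so a summary of size $z$ is not small.

### 1.1 Existing Small-Space Methods and Our Main Results

**Methods for arbitrary instances.** The streaming algorithms of [3, 23] for $k$-center with outliers use space at least linear in $z$. Coresets for $k$-median/means with outliers need $\Omega(z)$ points [14], and their optimal size is now nearly settled [15]. Jiang and Lou [17] maintain them under insertions and deletions in space nearly linear in $k+z$. The distributed algorithms of [11, 12] avoid the dependence on $z$, but they discard $(1+\epsilon)z$ points. Communication lower bounds linear in $z$ appear in [1].

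**Methods for large clusters.** Let $m$ be a lower bound on the sizes of the optimal clusters. Without outliers, this parameter governs the performance of uniform sampling [13, 25]. Ding, Huang and Yu [8] proposed the ratio $m/z$ as a measure of *significance*. For $m>z$, they obtained $k$ centers from a uniform sample while discarding exactly $z$ outliers. Their ratio is constant for $k$-center. For $k$-median/means there is also an additive error that depends on the cluster diameters.

Two recent offline results use similar assumptions. Fang *et al.* [9] construct coresets of size independent of $z$ when $m\ge 4z$ and, for $k>1$, no inlier is too remote. Jiang and Zhou [18] give a constant-factor reduction to ordinary $k$-means when $m\ge cz$ for a constant $c>1$.

**The limits of uniform sampling.** A uniform sample needs about $n/m$ points to meet the smallest cluster. It also needs a margin between $m$ and $z$. For example, deciding which of two locations holds $z+1$ points and which holds $z$ takes $\Omega(z)$ samples. A streaming algorithm can count as well as sample, so it need not share these limits. This raises the question of how much space significant instances really require.

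**Our contributions.** We answer this question for all $m$ and $z$, up to polylogarithmic factors. For one pass, the answer depends on a difference rather than on the ratio $m/z$. Define the *deficit*
$$\sigma=\max\{z-m,0\}.$$
In the following table $\epsilon>0$ is fixed. The model and the notation $\tilde O$ are specified in Section 1.2.

| Passes | Space (words) | Ratio | Lower bound for any finite ratio (bits) |
|---|---|---|---|
| One | $\tilde O(k+\sigma)$ | $1+\epsilon$ for $k$-median/means, $O(1)$ for $k$-center | $\Omega(k+\sigma)$ |
| Two, or any larger constant | $\tilde O(k+z/m)$ | $O(1)$ | $\Omega(k+z/m)$ |

Our main result is the one-pass bound for $k$-median/means (Theorem 2). The ratio $1+\epsilon$ uses exhaustive search on the summary. Any offline $\alpha$-approximation can be used instead and gives ratio $(1+\epsilon)\alpha$. In $\mathbb R^D$ the number of stored points does not depend on $D$. Theorem 3 handles deletions on a discrete grid. Up to factors polynomial in $D/\epsilon$ and logarithms, it replaces the $k+z$ of [17] by $k+\sigma$ for the task of finding the centers.

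To our knowledge, no one-pass $(1+\epsilon)$-approximation with exactly $z$ outliers and space independent of both $z$ and $n/m$ was known for general $k$, even for $m\gg z$. The result cannot come from a cost-preserving coreset, since estimating the optimal cost in one pass takes $\Omega(z)$ bits however large $m$ is. The same is true of approximating $k$-center within a factor smaller than 2 (Theorem 6).

Several of our tools have earlier sources:

- Opening representatives at random follows Meyerson's online facility location algorithm [24] and its streaming descendants [6, 11].
- Sampling inside groups of known size follows Chen [7]. Fang *et al.* [9] apply uniform sampling to the outliers themselves.
- Comparing a candidate with the optimum through the distance between their centers is used in [8, 13].
- Bounding errors by the mass outside the heavy items is the tail guarantee for frequent items [2, 26].

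The new step is to show that such a tail error suffices for choosing near-optimal centers, with no margin between $m$ and $z$. We do this by minimizing an objective whose number of outliers varies with the distance scale.

### 1.2 Preliminaries

The input is a multiset $P$ of $n$ points in a space $(X,d)$. The space is either $\mathbb R^D$ or a finite metric space given by a distance oracle. Centers may be any points of $X$. We assume that nonzero distances within $P$ lie in $[1,\Lambda]$. Write $dist(p,H)=\min_{c\in H}d(p,c)$ and $y_+=\max\{y,0\}$.

**Definition 1 ($k$-Center/Median/Means Clustering with Outliers).** Let $z<n$. For a set $H$ of at most $k$ centers, discard the $z$ points of $P$ farthest from $H$. The $k$-center cost of $H$ is the largest remaining value of $dist(p,H)$. The $k$-median ($q=1$) or $k$-means ($q=2$) cost, denoted $Cost(H)$, is the sum of the remaining values of $dist(p,H)^q$. The goal is to find $H$ of minimum cost.

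**Definition 2 ($m$-Significant Instance).** An instance is $m$-significant if it has an optimal solution with at most $k$ clusters, each containing at least $m$ points.

The $(\epsilon_1,\epsilon_2)$-significant instances of [8] correspond to $m=\epsilon_1n/k$ and $z=\epsilon_2n/k$. Every instance is $1$-significant.

We fix such a solution, with centers $O=\{o_j\}$ and disjoint clusters $C_j$ of total size $n-z$. The points of these clusters are the *inliers*. For $x\ge0$, let
$$N_H(x)=|\{p\in P: dist(p,H)>x\}|,\qquad A(x)=\sum_j|\{p\in C_j:d(p,o_j)>x\}|.$$
Writing $dx^q$ for $qx^{q-1}dx$, we have
$$Cost(H)=\int_0^\infty (N_H(x)-z)_+\,dx^q,\qquad \sum_j\sum_{p\in C_j}d(p,o_j)^q=\int_0^\infty A(x)\,dx^q. \tag{1}$$
Also $N_O(x)\le z+A(x)$.

The points arrive in an arbitrary order fixed in advance, and there are no deletions except in Theorem 3. The algorithm knows $n,k,z,m,\Lambda$ and outputs only the centers. *Space* is the memory kept while reading the stream, from which the output is then computed. A word holds one point or one counter. The notation $\tilde O$ hides factors polylogarithmic in $n$, in $\Lambda$ and, for a finite metric, in $|X|$.

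Section 2 gives the tools shared by our algorithms. Sections 3 and 4 treat one pass, Section 5 treats two passes, and Section 6 proves the lower bounds.

## 2 Implications of Significant Instance

Define the *gap* of a center set $H$ by $g(H)=\max_j dist(o_j,H)$.

**Lemma 1.** *For every center set $H$:*

*(i) if $0\le x<g(H)/2$, then $N_{H\cup O}(x)-\sigma\le (N_H(x)-z)_++A(x)$;*

*(ii) $N_H(x+g(H))\le N_O(x)$ for all $x\ge0$.*

*Proof.* (i) Let $o_j$ attain the gap. At least $m-A(x)$ points of $C_j$ are within distance $x$ of $o_j$. Their distance to $H$ is at least $g(H)-x>x$, so they are counted by $N_H(x)$ and not by $N_{H\cup O}(x)$. Hence $N_{H\cup O}(x)\le N_H(x)-m+A(x)$. Now use $m\ge z-\sigma$.

(ii) The triangle inequality gives $dist(p,H)\le dist(p,O)+g(H)$. $\square$

Part (i) concerns the scales at which $H$ misses an optimal center. At these scales, all but $\sigma$ of the points far from both $H$ and $O$ can be charged to the two costs in (1). We can therefore afford an error proportional to their number. Algorithm 1 counts the input exactly, except for a residual set of about this size.

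Let $\ell=\lceil\log_2\Lambda\rceil+2$. The *scales* $i=0,\dots,\ell$ have radii $r_0=0$ and $r_i=2^{i-2}$ for $i\ge1$. Put $\lambda_0=16k+\lceil32\ln(1000n(\ell+1))\rceil$.

> **Algorithm 1. Residual Filter**
>
> **Input:** The stream $P$ and an integer $\lambda\ge\lambda_0$.
>
> For each scale $i$, start with $F_i=\emptyset$ and $M_i=0$, and process each point $p$ as follows.
> 1. If $dist(p,F_i)\le2r_i$, call $p$ a *hit*. Its *anchor* is its nearest point in $F_i$.
> 2. Otherwise call $p$ a *miss* and increase $M_i$ by one. With probability $\min\{1,\lambda/M_i\}$, add $p$ to $F_i$ as its own anchor. If $p$ is not added, call it *residual* at scale $i$.
>
> **Output:** The sets $F_i$, the numbers $M_i$, and the number of points anchored at each element of each $F_i$.

If the final value of $M_i$ is at most $\lambda$, no point is residual at scale $i$. This is always the case at scale $\ell$.

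**Lemma 2.** *Fix sets $G_0,\dots,G_\ell$ of at most $2k$ centers each. With probability at least $0.99$, the following hold at every scale $i$:*

*(i) $|F_i|\le2\lambda(1+\ln n)$;*

*(ii) either $M_i\le\lambda$, or at most $M_i/4$ of the misses are within distance $2^{i-2}$ of $G_i$.*

The proof uses the Chernoff bound and is given in Section 8. Our algorithms abort if (i) fails, so their space bounds always hold.

**Lemma 3.** *Suppose $\lambda\ge\max\{\lambda_0,3\sigma\}$. With probability at least $0.99$, for every scale $i$ and every set $G$ of at most $2k$ centers, at most $3(N_G(2^{i-2})-\sigma)_+$ points are residual at scale $i$.*

*Proof.* Apply Lemma 2 with $G_i$ chosen to minimize $N_G(2^{i-2})$. If $M_i\le\lambda$, there is no residual point. Otherwise $\sigma\le M_i/3$, and every $G$ satisfies $N_G(2^{i-2})-\sigma\ge\frac34M_i-\frac13M_i\ge\frac13M_i$. Every residual point is a miss, so the claim follows. $\square$

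## 3 One Pass for $k$-Center Clustering with Outliers

Let $r_{opt}$ be the optimal radius. At scales with $r_i\ge r_{opt}$, Lemma 2 says that a large set of misses consists mostly of outliers. Algorithm 2 simply drops such a set. This is unsafe at smaller scales, so it also tests each candidate against the other scales.

> **Algorithm 2. One-Pass $k$-Center Outliers**
>
> **Input:** An $m$-significant instance $P$, and an offline $c$-approximation algorithm for $k$-center with outliers.
>
> 1. Run Algorithm 1 with $\lambda=\lambda_0+3\sigma$.
> 2. If $M_i\le\lambda$, let $b_i=0$ and let $Q_i$ be the multiset of the scale-$i$ anchors of all points. Otherwise, let $b_i=M_i$ and let $Q_i$ be the multiset of the anchors of the hits. Put $t_i=n-z-\lfloor b_i/4\rfloor$.
> 3. Whenever $t_i\le|Q_i|$, run the offline algorithm to cover $t_i$ points of $Q_i$. Call the resulting center set $H_i$.
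> 4. Say that $H$ *passes* scale $j$ if at least $t_j$ points of $Q_j$ are within distance $(3c+4)r_j$ of $H$.
>
> **Output:** The candidate $H_i$ that passes the longest run of consecutive scales $\ell,\ell-1,\dots$

**Theorem 1.** *On an $m$-significant instance, Algorithm 2 makes one pass and stores $\tilde O(k+\sigma)$ words. With probability at least $0.99$, it returns a $(6c+16)$-approximation for $k$-center clustering with exactly $z$ outliers.*

*Proof.* Assume the event of Lemma 2 with $G_i=O$ for all $i$. Let $i^*$ be the first scale with $r_{i^*}\ge r_{opt}$. Since $r_{opt}$ is either $0$ or at least $1/2$, we have $r_{i^*}\le2r_{opt}$. At each scale $i\ge i^*$, at most $\lfloor b_i/4\rfloor$ inliers are dropped in Step 2, so $Q_i$ contains the anchors of at least $t_i$ inliers.

*Claim.* Let $i\ge i^*$, and suppose at least $t_i$ points of $Q_i$ are within $\rho r_i$ of $H$. If $b_i=0$, then $n-z$ points of $P$ are within $(\rho+2)r_i$ of $H$. If $b_i>0$, then all inliers are within $(\rho+4)r_i$ of $H$.

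The first case holds because each point is within $2r_i$ of its anchor. In the second case $b_i>3\sigma$. The set $H$ leaves at most $n-b_i-t_i\le z-\frac34b_i$ points of $Q_i$ uncovered. Each cluster contributes at least
$$m-\tfrac14b_i\ \ge\ z-\sigma-\tfrac14b_i\ >\ z-\tfrac34b_i$$
points to $Q_i$. So each cluster has a point within $(\rho+2)r_i$ of $H$. The cluster has diameter at most $2r_i$, which proves the claim.

We next show that $H_{i^*}$ passes all scales $j\ge i^*$. The set $O$ covers $t_{i^*}$ points of $Q_{i^*}$ with radius $3r_{i^*}$. Thus $H_{i^*}$ does so with radius $3cr_{i^*}$, and it passes scale $i^*$. Now let $j>i^*$, so that $r_j\ge2r_{i^*}$.

- If $b_{i^*}>0$, all inliers are within $(3c+4)r_{i^*}$ of $H_{i^*}$. Their anchors in $Q_j$ are within $(3c+4)r_j/2+2r_j\le(3c+4)r_j$.
- If $b_{i^*}=0$, then $b_j=0$ too. Otherwise the first $\lambda+1$ misses at scale $j$ would be pairwise more than $2r_j\ge4r_{i^*}$ apart, although two of them share an anchor at scale $i^*$. The anchors of the $n-z$ points given by the claim then show that $H_{i^*}$ passes scale $j$.

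It follows that the output also passes scale $i^*$. By the claim, its cost is at most $(3c+8)r_{i^*}\le(6c+16)r_{opt}$. The space bound follows from Lemma 2(i). $\square$

## 4 One Pass for $k$-Median/Means Clustering with Outliers

**High-level idea.** By (1), the cost of $H$ is an integral of counts. We estimate the count $N_H(x)$ with an error $\nu(x)$ that is a small fraction of the residual set. We then allow about $\nu(x)/\epsilon$ additional outliers at distance $x$, which absorbs the error.

This allowance may change a cost by an arbitrarily large factor, but it cannot make a bad solution look better than $O$. At distances up to about $g(H)/\epsilon$, Lemma 1(i) shows that the total allowance is negligible. At larger distances, Lemma 1(ii) shows that $H$ covers essentially everything that $O$ covers, so the allowance helps $O$ at least as much as it helps $H$. The allowance is used only to choose the centers. The final cost is measured with exactly $z$ outliers.

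Fix $q\in\{1,2\}$, a constant $\alpha\ge1$, and $0<\epsilon\le1/(100\alpha)$. For a parameter $0<\theta\le\epsilon/4$, put
$$\kappa=1+\epsilon,\qquad L=\lceil1/\epsilon\rceil+1,\qquad \delta=\epsilon^2\theta^q/L.$$

**Definition 3 (Residual Summary).** Let $\mathcal H$ be a family of sets of at most $k$ centers. A residual summary for $\mathcal H$ consists of step functions $\hat N_H$, for $H\in\mathcal H$, and a step function $\nu\ge0$, such that for every $x>0$,
$$N_H(\kappa x)-\nu(x)\le\hat N_H(x)\le N_H(x/\kappa)+\nu(x)\quad\text{for all }H\in\mathcal H,\tag{2}$$
$$\nu(x)\le\delta\,(N_G(\theta x)-\sigma)_+\quad\text{for all }G\text{ with }|G|\le2k.\tag{3}$$
The *score* of $H$ is
$$\Phi(H)=\int_0^\infty\big(\hat N_H(x)-z-L\nu(x)\big)_+\,dx^q.$$

> **Algorithm 3. One-Pass $k$-Median/Means Outliers**
>
> **Input:** An $m$-significant instance $P$, and an offline $\alpha$-approximation algorithm for the problem with outliers. Set $\theta=\epsilon/32$, and take $B=\tilde O(k\epsilon^{-2}\delta^{-2})$ as specified in Lemma 4.
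>
> 1. Run Algorithm 1 with $\lambda=\lambda_0+3\sigma$. The *level* of a point is the first scale at which it is not residual. Points with the same level and the same anchor at that level form a *group*. Let $n_i$ count the points of level $i$ seen so far.
> 2. Cut each group into consecutive *blocks*. Add an arriving point of level $i$ to the open block of its group, and close the block if its size is now at least $n_i/B$. For each block, keep its size and one uniformly random member, using reservoir sampling.
> 3. After the pass, let $Q$ consist of these members, weighted by the block sizes. Let $\hat N_H(x)$ be the weight of the points of $Q$ at distance more than $x$ from $H$. Put
> $$E(x)=\sum_{i\ge1:\ 2^i>\epsilon x/4}n_i,\qquad \nu(x)=\lfloor\delta E(x)/3\rfloor.$$
> 4. For each of the at most $\ell+1$ values $e$ taken by $L\nu$, run the offline algorithm on $Q$ with $z+e$ outliers. Call the result $H_e$. A weight is treated as a multiplicity, and $H_e$ is arbitrary if $z+e\ge n$.
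>
> **Output:** The candidate $H_e$ with the smallest score.

**Theorem 2.** *On an $m$-significant instance of $k$-median ($q=1$) or $k$-means ($q=2$), Algorithm 3 makes one pass and stores $\tilde O(\sigma+k/\epsilon^{2q+8})$ words. With probability at least $0.9$, it returns at most $k$ centers whose cost with exactly $z$ outliers is at most $(1+O(\epsilon))\alpha$ times the optimum.*

*Remark 1.* (i) Exhaustive search on $Q$ gives $\alpha\le1+\epsilon$, and hence a $(1+\epsilon)$-approximation after rescaling $\epsilon$. The algorithm of [22] gives a constant ratio in polynomial time. (ii) The pass depends on $m$ and $z$ only through an upper bound on $\sigma$. If $m\ge z$, the value of $z$ may be supplied afterwards.

**Theorem 3.** *Let $P\subseteq\{1,\dots,\Lambda\}^D$ be an $m$-significant instance of $k$-median or $k$-means, given by a stream of $\mathrm{poly}(n)$ insertions and deletions. There is a linear sketch of $(k+\sigma)\cdot\mathrm{poly}(D,1/\epsilon,\log(n\Lambda))$ bits from which, with probability at least $0.9$, exhaustive search finds a $(1+O(\epsilon))$-approximation with at most $k$ centers and exactly $z$ outliers.*

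*Remark 2.* By linearity, Theorem 3 also gives a one-round distributed protocol with shared randomness, in which each site sends one sketch. Only the union of the sites' data has to be significant.

### 4.1 Proof of Theorem 2

**Lemma 4.** *Algorithm 3 stores $\tilde O(\sigma+k/\epsilon^{2q+8})$ words. With probability at least $0.98$, it produces a residual summary for the family of all sets of at most $k$ centers.*

*Proof.* **Property (3).** Fix $x$, and let $i\ge1$ be the least integer with $2^i>\epsilon x/4$. If $i>\ell$, then $E(x)=0$. Otherwise, every point counted by $E(x)$ is residual at scale $i-1$. Since $2^{i-3}>\theta x$, Lemma 3 gives $E(x)\le3(N_G(\theta x)-\sigma)_+$.

**Property (2).** We first choose a family $\mathcal R$ of subsets of $P$, depending only on $X$, $P$, $k$ and $\epsilon$. We require that for all $H$ and $y>0$, some $U\in\mathcal R$ satisfies
$$\{p:dist(p,H)>(1+\epsilon/4)y\}\subseteq U\subseteq\{p:dist(p,H)>y\}.\tag{4}$$
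In a finite metric, take the sets on the right. There are at most $(n+1)|X|^k$ of them.

In $\mathbb R^D$ we use the terminal embedding theorem [27], for the analysis only. It gives a map $\varphi:\mathbb R^D\to\mathbb R^{D'}$ with $D'=O(\epsilon^{-2}\log n)$ such that
$$\|p-u\|\le\|\varphi(p)-\varphi(u)\|\le(1+\epsilon/4)\|p-u\|\quad\text{for all }p\in P,\ u\in\mathbb R^D.$$
Take $U=\{p:dist(\varphi(p),\varphi(H))>(1+\epsilon/4)y\}$. Balls in $\mathbb R^{D'}$ have VC-dimension $D'+1$, so there are at most $(n+1)^{k(D'+1)}$ such sets. In both cases, set $B=\lceil9\delta^{-2}\ln(200\ell R)\rceil$, where $R$ is the stated bound on $|\mathcal R|$.

Condition on the run of Algorithm 1. The blocks are then fixed and their samples are independent. A level-$i$ block of size $w\ge2$ was still open at size $w-1$, so $w\le2(w-1)<2n_i/B$.

Call the points counted by $E=E(x)$ *coarse*. For $U\in\mathcal R$, the weight of the coarse samples in $U$ is an unbiased estimate of the number of coarse points in $U$. Blocks of size one cause no error. The squared sizes of the other coarse blocks sum to at most $2E^2/B$. By Hoeffding's inequality, the error exceeds $\delta E/3$ with probability at most $2e^{-\delta^2B/9}$.

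There are at most $\ell$ nonempty choices for the set of coarse points. Hence, with probability at least $0.99$, the error is at most $\delta E(x)/3$ for all $U$ and $x$. The error is an integer, so it is at most $\nu(x)$. Applying (4) with $y=x/(1+\epsilon/4)$ gives the upper bound in (2) for the coarse points. Applying it with $y=x$ gives the lower bound.

A block has diameter $0$ at level $0$, and at most $2^i$ at level $i\ge1$. Thus every remaining block has diameter at most $\epsilon x/4$. If its sample is farther than $x$ from $H$, all its members are farther than $x/\kappa$. If some member is farther than $\kappa x$, its sample is farther than $x$. These blocks therefore satisfy (2) with no error term.

**Space.** At most $|F_i|$ blocks of level $i$ are open. Give the $t$-th point of level $i$ a charge of $1/t$. Each closed block has charge at least $1/B$, so there are at most $B(1+\ln n)$ closed blocks at this level. The total space is $\tilde O(\lambda+B)$, and $\delta=\Theta(\epsilon^{q+3})$. $\square$

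Lemmas 5–8 are deterministic. They hold for any residual summary with $O\in\mathcal H$, and they use the sizes of the clusters $C_j$ but not their optimality.

Let $V$ be any positive number with $V\ge\int_0^\infty A\,dx^q$, so that $Cost(O)\le V$. A bound proved for all such $V$ also covers the case of zero optimal cost. Fix $H\in\mathcal H$ and write
$$h(x)=(N_H(x)-z)_+,\qquad h^*(x)=(N_O(x)-z)_+,\qquad J(T)=\int_0^TL\nu(x)\,dx^q.$$
For an *allowance*, that is, a step function $s\ge0$, define
$$\Psi_s(H)=\int_0^\infty(N_H-z-s)_+\,dx^q,\qquad \Phi_s(H)=\int_0^\infty(\hat N_H-z-s)_+\,dx^q.$$
Thus $\Psi_0=Cost$ and $\Phi_{L\nu}=\Phi$. Below, $T$ ranges over $[0,\infty]$.

The first lemma shows that the allowance is negligible at small distances.

**Lemma 5.** *If $T\le2g(H)/\epsilon$, then $J(T)\le\epsilon^2\big(V+\int_0^Th\,dx^q\big)$.*

*Proof.* For $x<T$ we have $\theta x<g(H)/2$. Property (3) with $G=H\cup O$ and Lemma 1(i) give $\nu(x)\le\delta(h(\theta x)+A(\theta x))$. Integrating yields
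$$J(T)\le L\delta\theta^{-q}\int_0^{\theta T}(h+A)\,dx^q,$$
and $L\delta\theta^{-q}=\epsilon^2$. $\square$

Since $x/\kappa+\epsilon x/2\le x$, Lemma 1(ii) gives
$$h(x)\le h^*(x/\kappa)\quad\text{for all }x\ge2g(H)/\epsilon.\tag{5}$$
Consequently, reducing the allowance at large distances hurts $H$ hardly more than it hurts $O$.

**Lemma 6.** *If $T\ge2g(H)/\epsilon$ and the allowances $s',s$ satisfy $s'\le s$ on $[T,\infty)$, then*
$$\Psi_{s'}(H)-\Psi_{s'}(O)\le\Psi_s(H)-\Psi_s(O)+3\epsilon V+\int_0^T|s-s'|\,dx^q.$$

*Proof.* Let $\psi_x(y)=(y-s'(x))_+-(y-s(x))_+$. We must bound the integral of $\psi_x(h(x))-\psi_x(h^*(x))$.

For $x<T$, all values of $\psi_x$ lie between $0$ and $s(x)-s'(x)$. So the integrand is at most $|s(x)-s'(x)|$.

For $x\ge T$, the function $\psi_x$ is nondecreasing and 1-Lipschitz. By (5), the integrand is at most $h^*(x/\kappa)-h^*(x)$. This function is nonnegative, and its integral over all $x>0$ is $(\kappa^q-1)Cost(O)\le3\epsilon V$. $\square$

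Next we show that a large enough allowance absorbs the estimation error.

**Lemma 7.** *If $s\ge L\nu$ on $[T,\infty)$, then $|\Phi_s(H)-\Psi_s(H)|\le6\epsilon\,Cost(H)+J(T)$.*

*Proof.* Fix $x$, and put $a=h(x/\kappa)$ and $b=h(\kappa x)$. Then $h(x)\in[b,a]$. By (2), $(\hat N_H(x)-z)_+\in[b-\nu(x),a+\nu(x)]$. So the two integrands differ by at most $a-b+\nu(x)$.

Suppose $x\ge T$. If $a+\nu(x)\le s(x)$, both integrands vanish. Otherwise $a>(L-1)\nu(x)$, so $\nu(x)\le\epsilon a$. In either case the difference is at most $a-b+\epsilon a$. Integrating over all $x$ gives
$$|\Phi_s(H)-\Psi_s(H)|\le(\kappa^q-\kappa^{-q}+\epsilon\kappa^q)\,Cost(H)+\int_0^T\nu\,dx^q.$$
The coefficient is at most $6\epsilon$, and the last integral is at most $J(T)$. $\square$

**Lemma 8.** *Every $H\in\mathcal H$ satisfies*
$$(1-7\epsilon)\,Cost(H)\le\Phi(H)-\Phi(O)+(1+10\epsilon)V.$$

*Proof.* Apply Lemma 6 with $s'=0$, $s=L\nu$ and $T=2g(H)/\epsilon$. Its last term is $J(T)$, which Lemma 5 bounds. We obtain
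$$Cost(H)-Cost(O)\le\Psi_{L\nu}(H)-\Psi_{L\nu}(O)+3\epsilon V+\epsilon^2(V+Cost(H)).$$
Now apply Lemma 7 with $T=0$ to both $H$ and $O$. Replacing $\Psi_{L\nu}$ by $\Phi$ adds at most $6\epsilon(Cost(H)+V)$. Rearranging and using $Cost(O)\le V$ completes the proof. $\square$

To finish the proof of Theorem 2, we show that some candidate has a small score. Assume the event of Lemma 4. The function $\nu$ of Algorithm 3 is nonincreasing and vanishes for large $x$. For a constant integer allowance $e$, the quantity $\Phi_e(H)$ is exactly the cost of $H$ on $Q$ with $z+e$ outliers.

If $J(\infty)\le\epsilon V$, let $T=\infty$ and $e=0$. Otherwise, choose $T$ with $J(T)=\epsilon V$ and let $e=L\nu(T)$. In both cases $J(T)\le\epsilon V$, $e\le L\nu$ on $(0,T)$, and $e\ge L\nu$ on $[T,\infty)$. Take $H=H_e$. Lemma 7 and the offline guarantee give
$$\Phi_e(O)\le(1+7\epsilon)V,\qquad\Phi_e(H)\le\alpha\,\Phi_e(O).\tag{6}$$
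For $x<T$, property (2) gives $h(\kappa x)\le(\hat N_H(x)-z-e)_++2L\nu(x)$. Therefore
$$\int_0^Th\,dx^q\le\kappa^q\big(\Phi_e(H)+2J(T)\big)\le2\alpha V.\tag{7}$$

We claim that $T>2g(H)/\epsilon$. Otherwise $T$ is finite, and Lemma 5 with (7) gives $\epsilon V=J(T)\le3\alpha\epsilon^2V$. This contradicts $\epsilon\le1/(100\alpha)$.

By (5) and (7), it follows that $Cost(H)\le2\alpha V+\kappa^qV\le4\alpha V$. Also, Lemma 6 applies with $s'=L\nu$ and $s=e$, and gives
$$\Psi_{L\nu}(H)-\Psi_{L\nu}(O)\le\Psi_e(H)-\Psi_e(O)+4\epsilon V.$$
By Lemma 7, replacing each of the four terms $\Psi$ by the corresponding $\Phi$ costs $O(\alpha\epsilon)V$. Together with (6), this yields
$$\Phi(H)-\Phi(O)\le(\alpha-1)\Phi_e(O)+O(\alpha\epsilon)V\le(\alpha-1+O(\alpha\epsilon))V.$$
The output has score at most $\Phi(H)$. By Lemma 8, its cost is at most $(1+O(\epsilon))\alpha V$. This proves Theorem 2. $\square$

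### 4.2 Proof of Theorem 3

By Lemma 8, it suffices to obtain a residual summary from a linear sketch and then minimize the score. We use randomly shifted grids, as in [16].

For a vector $v$, let $tail_K(v)$ be its $\ell_1$ norm after removing the $K$ entries of largest magnitude. We need three known linear sketches for integer vectors with entries bounded by $\mathrm{poly}(n)$. The sizes below omit factors polylogarithmic in $n$, the dimension, and the inverse failure probability.

- **(a) Sparse recovery** [10]. For $v\ge0$, a sketch of size $K$ returns a $K$-sparse integer vector $v'$ with $\|v-v'\|_1\le c_0\,tail_K(v)$. Here $c_0\ge 1$ is an absolute constant.
- **(b) Norm estimation** [20]. A sketch of size $\mathrm{poly}(1/\xi)$ returns $W\in(1\pm\xi)\|v\|_1$.
- **(c) $\ell_1$ sampling** [19]. For $v\ne0$, a sketch of size $\mathrm{poly}(1/\xi)$ returns an index and a sign. Their distribution is within total variation distance $\xi$ of that of $(u,\mathrm{sign}(v_u))$, where $u$ has probability $|v_u|/\|v\|_1$.

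Set $\theta=\epsilon/(16D^{3/2})$ and $\xi=\delta/(16c_0)$.

**Candidate centers.** Let $\mathcal H$ consist of the sets of at most $k$ points of $[1,\Lambda]^D$ whose coordinates are multiples of $1/\lceil2n\sqrt D/\epsilon\rceil$. Then $\ln|\mathcal H|=O(kD\log(nD\Lambda/\epsilon))$.

If the optimal cost is zero, the optimal centers are input points. Otherwise the optimal cost is at least $1/2$. The optimal centers lie in $[1,\Lambda]^D$, and by Minkowski's inequality, rounding them multiplies the cost by at most $\kappa^q$. We take $O\in\mathcal H$ to be the rounded centers and keep the clusters $C_j$.

**Grids.** For $i=0,\dots,\ell$, partition $\mathbb Z^D$ into cubes of side $2^i$ with a uniformly random integer shift. Represent each cell by one of its integer points, and let $f_i$ be the vector of cell counts of $P$. Put $\rho_i=2^i/(4D)$, and let $G_i$ minimize $N_G(\rho_i)$ over $|G|\le2k$.

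In each coordinate, independently, the grid separates the integer points of a given ball of radius $\rho_i$ with probability at most $1/(2D)$. So these points meet at most $(1+\frac1{2D})^D<2$ cells in expectation. Let $K=400k(\ell+1)$. By Markov's inequality, with probability at least $0.99$, for every $i$ the points within $\rho_i$ of $G_i$ occupy at most $K$ cells. Nonzero counts are at least one, so for every $G$ with $|G|\le2k$,
$$tail_{K+\sigma}(f_i)\le(tail_K(f_i)-\sigma)_+\le(N_G(\rho_i)-\sigma)_+.\tag{8}$$

**The sketch.** For each $f_i$, maintain independent sketches: one of type (a) with sparsity $K+\sigma$, one of type (b), and $B$ of type (c). Choose the failure probabilities so that all sketches of types (a) and (b) succeed with probability at least $0.99$.

After the stream, recover $f_i'$ from (a). By linearity, subtract it from the other sketches. They become sketches of $v_i=f_i-f_i'$, and this vector is independent of their randomness. They return an estimate $W_i$ and signed samples $(u_t,\beta_t)$. Define
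$$\hat f_i=f_i'+\frac{W_i}{B}\sum_{t=1}^B\beta_t\mathbf e_{u_t},$$
where $\mathbf e_u$ is a unit vector. If $W_i=0$, take $\hat f_i=f_i'$.

For a set $S$ of cells, write $v(S)=\sum_{u\in S}v_u$. If $v_i\neq0$, each variable $\beta_t\mathbf 1[u_t\in S]$ has mean within $2\xi$ of $v_i(S)/\|v_i\|_1$. By Hoeffding's inequality, except with probability $2e^{-B\xi^2/2}$, their average is within $3\xi$ of this value. In that case
$$|\hat f_i(S)-f_i(S)|\le4\xi\|v_i\|_1\le8\xi W_i.\tag{9}$$
If $v_i=0$, (9) holds trivially.

Let $S_i(H,x)$ be the set of cells whose representatives are farther than $x$ from $H$. At most $\Lambda^D$ cells meet the domain, so each scale has at most $|\mathcal H|(\Lambda^D+1)$ such sets. With $B=O(\xi^{-2}kD\log(nD\Lambda/\epsilon))$, inequality (9) holds for all of them, at all scales, with probability at least $0.99$.

**The summary.** For $x\ge2\Lambda\sqrt D$, put $\hat N_H(x)=\nu(x)=0$. This satisfies (2) and (3), because $N_H(x/\kappa)=0$.

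For smaller $x$, let $i$ be the largest index with $2^i\sqrt D\le\epsilon x/2$, or $i=0$ if there is none. Put
$$\hat N_H(x)=\hat f_i(S_i(H,x)),\qquad\nu(x)=8\xi W_i.$$
Each point is within $\epsilon x/2$ of the representative of its cell, and the distance is zero when $i=0$. Thus $f_i(S_i(H,x))$ lies between $N_H(\kappa x)$ and $N_H(x/\kappa)$, and (9) gives (2).

The choice of $i$ ensures $2^i>\epsilon x/(4\sqrt D)$, so $\rho_i>\theta x$. Since $\nu(x)\le16\xi\|v_i\|_1\le\delta\,tail_{K+\sigma}(f_i)$, inequality (8) gives (3).

Finally, output a minimizer $H$ of $\Phi$ over $\mathcal H$. Then $\Phi(H)\le\Phi(O)$, and Lemma 8 gives the ratio $1+O(\epsilon)$. The sketch has $(k+\sigma)\cdot\mathrm{poly}(D,1/\epsilon,\log(n\Lambda))$ bits. $\square$

## 5 The Effect of a Second Pass

When $m<z$, the difficulty in one pass is to count points before knowing which locations matter. A second pass removes this difficulty. For instance, when $m=z/2$, the space drops from $\tilde\Theta(k+z)$ to $\tilde\Theta(k)$.

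> **Algorithm 4. Two-Pass Clustering with Outliers**
>
> **Input:** An $m$-significant instance $P$, and an offline $\alpha$-approximation algorithm for the metric problem with outliers and a prescribed set of candidate centers (*e.g.*, [5, 22]).
>
> 1. In the first pass, run Algorithm 1 with $\lambda=\lambda_0+\lceil6(z/m)\ln(100k(\ell+1))\rceil$. Let $F=\bigcup_iF_i$.
> 2. In the second pass, let $f(p)$ be the point of $F$ nearest to $p$. Let $u(p)$ be $d(p,f(p))$ rounded up to a power of two, with zero left unchanged. Count the occurrences of each pair $(f(p),u(p))$.
> 3. Form a metric by attaching each $p$ to $f(p)$ with a pendant edge of length $u(p)$. Run the offline algorithm on it, with $z$ outliers and candidate centers $F$.
>
> **Output:** The centers found in Step 3.

**Theorem 4.** *On an $m$-significant instance of $k$-center, $k$-median or $k$-means, Algorithm 4 makes two passes and stores $\tilde O(k+z/m)$ words. With probability at least $0.9$, it returns an $O(\alpha)$-approximation with at most $k$ centers and exactly $z$ outliers.*

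*Proof.* The space bound follows from Lemma 2(i). Move each $o_j$ to its nearest point in $C_j$. This at most doubles the distance of each inlier to its center, and we now define $O$ and $A$ by the moved centers. Let $Y(x)$ be the total size of the clusters with $dist(o_j,F)>x$. We first show that, with probability at least $0.98$,
$$Y(3r_i)\le2A(r_i)\quad\text{for every scale }i.\tag{10}$$

Call $p\in C_j$ *central* at scale $i$ if $d(p,o_j)\le r_i$. If $dist(o_j,F)>3r_i$, all central points of $C_j$ are residual. Assume the event of Lemma 2 with $G_i=O$. If $M_i\le\lambda$, there are no residual points, so $Y(3r_i)\le A(r_i)$. Otherwise $M_i\le\frac43N_O(r_i)\le\frac43(z+A(r_i))$, and there are two cases.

- Suppose $A(r_i)>z$. At most $M_i/4\le A(r_i)$ central points are residual, which gives (10).
- Suppose $A(r_i)\le z$, so that $\lambda<M_i\le3z$. Give each point its own uniform variable for the decision in Algorithm 1. When $M_i\le3z$, a residual point has its variable above $\lambda/(3z)$. For a cluster with at least $m/2$ central points, all their variables are this large with probability at most $e^{-\lambda m/(6z)}\le1/(100k(\ell+1))$. Exclude these events for all clusters and scales. Then fewer than half the points of any cluster counted by $Y(3r_i)$ are central, which gives (10).

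Inequality (10) implies $Y(x)\le2A(x/6)$ for all $x\ge0$. For $3/2\le x\le\Lambda$, choose $i$ with $3r_i\le x<6r_i$. For $x<3/2$, use $i=0$ and $A(0)=A(x/6)$. For $x>\Lambda$, we have $Y(x)=0$. Hence
$$\sum_j|C_j|\,dist(o_j,F)^q=\int_0^\infty Y\,dx^q\le2\cdot6^q\int_0^\infty A\,dx^q.\tag{11}$$
For $k$-center, $A(2r_{opt})=0$, so $dist(o_j,F)\le12r_{opt}$ for all $j$.

Let $d'$ be the metric of Step 3, and let $f_j\in F$ be nearest to $o_j$. For $p\in C_j$, we have $d(p,f(p))\le d(p,f_j)$, and thus
$$d'(p,f_j)=u(p)+d(f(p),f_j)\le4d(p,f_j)\le4\big(d(p,o_j)+dist(o_j,F)\big).$$
By (11) and its $k$-center counterpart, the instance of Step 3 has a solution of cost $O(1)$ times the original optimum. Finally, $d(p,f)\le d'(p,f)$ for all $p\in P$ and $f\in F$, so the true cost of the output is at most its cost under $d'$. $\square$

## 6 Hard Instances for Theorems 1–4

We use two standard facts about randomized communication with success probability $2/3$.

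- In **Index**, Alice has $x\in\{0,1\}^s$, Bob has $i\in\{1,\dots,s\}$, and Bob must output $x_i$. A single message from Alice to Bob needs $\Omega(s)$ bits [21].
- In **Disjointness**, they hold subsets of $\{1,\dots,s\}$ that share at most one element, and must decide whether the subsets intersect. This needs $\Omega(s)$ bits, regardless of the number of rounds [28].

**Theorem 5.** *Let $k,m\ge1$ and $z\ge0$. Consider a streaming algorithm for any of the three objectives that achieves a finite ratio with probability at least $2/3$ on every $m$-significant instance on the line with integer coordinates of size $O(k+z)$.*

*(i) If it makes one pass, it uses $\Omega(k+\sigma)$ bits.*

*(ii) If it makes $R$ passes, it uses $\Omega(k+z/(mR))$ bits.*

*Proof.* A 2-significant instance is 1-significant, so we may assume $m\ge2$. Suppose an instance has $k$ locations holding $m$ points each, and $z$ further points at locations holding fewer than $m$ each. It is $m$-significant and has optimal cost zero. A finite ratio then forces the output to be exactly these $k$ locations.

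For the bound $\Omega(k)$, place the $j$-th location at $2j+x_j$, where $x\in\{0,1\}^k$, and put $z$ distinct points elsewhere. The final memory must determine $x$.

For the other bounds we may assume $z\ge m$. Fix $k-1$ of the locations in advance, away from the coordinates used below. It remains to place $z+m$ points.

(i) Let $s=z-m+2$. Alice inserts the points $2j+x_j$ for $j=1,\dots,s$, and sends the memory to Bob. He inserts $m-1$ copies of $2i$ and $m-1$ copies of $2i+1$. This gives $s+2(m-1)=z+m$ points, and only the location $2i+x_i$ holds $m$ of them. The output reveals $x_i$, so the memory has $\Omega(s)$ bits.

(ii) Let $s=\lfloor z/m\rfloor$. For each $j\le s$, Alice inserts $\lceil m/2\rceil$ points. They are copies of $j$ if $j$ is in her set, and otherwise they go to distinct locations reserved for them. Bob does the same with $\lfloor m/2\rfloor$ points. He then adds $z+m-ms$ points at further distinct locations.

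If the sets share an element, it is the only one of these locations that holds $m$ points, so the algorithm outputs it. The players can verify this element with $O(\log s)$ bits, and the verification never succeeds for disjoint sets. Simulating $R$ passes takes $2R-1$ messages, so the memory has $\Omega(s/R)$ bits. $\square$

The last result shows that two restrictions in our one-pass theorems are necessary.

**Theorem 6.** *Let $k=1$, let $m\ge2$ be arbitrary, and let $n=m+z$. On the line, each of the following tasks needs $\Omega(z)$ bits in one pass with success probability $2/3$:*

*(i) estimating the optimal cost of any of the three objectives within a finite factor;*

*(ii) finding a center whose $k$-center cost is less than twice the optimum.*

*Proof.* With $k=1$ and $n=m+z$, every instance is $m$-significant. We reduce from Index with $s=z+1$.

(i) Alice inserts the points $2j+x_j$, and Bob inserts $m-1$ copies of $2i$. The optimal cost is zero if and only if $x_i=0$.

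(ii) Alice inserts $10j+2$ if $x_j=1$ and $10j-2$ otherwise. Bob inserts $m-1$ copies of $10i$. The optimal radius is 1. A ball of radius less than 2 contains at most one of Alice's points. If it contains $m$ points, these must be Bob's points and Alice's $i$-th point. Its center then lies strictly on the same side of $10i$ as that point, which reveals $x_i$. $\square$

## 7 Future Work

Our bounds are tight only up to polylogarithmic factors and for fixed $\epsilon$, and we have not optimized the power of $1/\epsilon$. The best one-pass ratio for $k$-center in $\tilde O(k+\sigma)$ space lies between 2 and the constant of Theorem 1. For $m<z$, we do not know whether a constant number of passes and space polynomial in $k$, $z/m$ and $1/\epsilon$ suffice for a $(1+\epsilon)$-approximation of $k$-median/means.

## 8 Proof of Lemma 2

Fix a scale $i$.

(i) The $t$-th miss is added with probability $\min\{1,\lambda/t\}$. Thus $|F_i|$ is dominated by a sum of $n$ independent Bernoulli variables with total mean at most $\lambda(1+\ln n)$. By the Chernoff bound, it exceeds twice this value with probability at most $e^{-\lambda/3}$.

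(ii) Call a point *good* if it is within $2^{i-2}$ of $G_i$, and assign it to its nearest center in $G_i$. Two good points assigned to the same center are within $2r_i$ of each other. For $i=0$, this holds because their distance is at most $1/2$ and hence is zero. Once a good point is added to $F_i$, all later good points assigned to its center are hits. So at most $2k$ good misses are ever added.

Generate the decisions for the good misses from independent uniform variables $U_1,U_2,\dots$ on $[0,1]$. The $t$-th good miss is added if $U_t\le\lambda/M_i$, where $M_i$ has its current value.

Suppose the run ends with $M_i=M>\lambda$ and with more than $M/4$ good misses. Then every $t\le\lceil M/4\rceil$ with $U_t\le\lambda/M$ causes an addition, so there are at most $2k$ such indices. For a fixed $M$, the number of these indices is binomial with mean at least $\lambda/4\ge4k$. By the Chernoff bound, it is at most $2k$ with probability at most $e^{-\lambda/32}$.

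A union bound over $M\le n$ and over the scales bounds the total failure probability by $(\ell+1)(ne^{-\lambda/32}+e^{-\lambda/3})\le0.01$. $\square$
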